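# The Price of the Horizon in Model-Based Reinforcement Learning with Generalized Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under general sub-Gaussian noise, regret bounds for model-based reinforcement learning scale with the Lipschitz constant of the value function, which can be exponential in the horizon $H$. We determine how much of this cost is necessary for generalized linear dynamics, a standard class with small Eluder dimension. The answer depends on the smoothness of the link function. For 2-Lipschitz systems with $d$ features and a leaky ReLU link, $4^H$ episodes are necessary and sufficient up to polynomial factors. For the tanh, logistic and softplus links, the right number is $\exp(\Theta(\sqrt{H\log d}))$ when $H\le d\le e^{cH}$. Among smooth links, only polynomials admit polynomial sample complexity. One optimistic algorithm attains all the upper bounds without knowing the noise law. The lower bounds hold for a known, degenerate Gaussian noise law.

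## 1 Introduction

Model-based reinforcement learning (RL) in a continuous state space typically fits the mean of the next state and plans with the fitted model. Osband and Van Roy (2014) gave the basic guarantee for this approach. After $K$ episodes the regret is $\tilde O(\Lambda\sqrt K)$, up to factors polynomial in the horizon, the Eluder dimension and the log-covering number. Here $\Lambda$ is a Lipschitz constant of the future value function.

The factor $\Lambda$ can dominate everything else. If the dynamics are 2-Lipschitz in the state, then $\Lambda$ may be of order $2^H$, and the guarantee is vacuous for about $4^H$ episodes. Later analyses for sub-Gaussian noise pay a similar cost (Chowdhury and Gopalan, 2019; Curi et al., 2020; Sukhija et al., 2025). Isotropic Gaussian noise removes it (Kakade et al., 2020), but that assumption excludes discrete disturbances and disturbances that act on only part of the state. Our first question is:

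> *Is exponential dependence on the horizon necessary when the mean dynamics have small Eluder dimension?*

A worst-case answer need not describe the classes used in practice. The standard nonlinear example with small Eluder dimension is a layer of neurons with a strictly increasing activation, also called the link. Existing bounds use only the largest and smallest slopes of the link, so they treat tanh and leaky ReLU alike. Our second question is:

> *For which links can the exponential bound be improved, and what is the correct rate?*

We answer both questions. Our contributions are the following.

1. We propose *Optimism with Residual Tests* (ORT), which needs no knowledge of the noise law. For every analytic link with positive slope, its regret is $\exp(O(\sqrt{\log\Lambda\cdot\log d}))\sqrt K$ up to polynomial factors. To our knowledge, earlier bounds for these dynamics under general sub-Gaussian noise are at least linear in $\Lambda$.

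2. We show that the link $t+\max(t,0)^s$ requires $4^{H/s}$ episodes up to polynomial factors, and that ORT attains this. The case $s=1$ is a leaky ReLU. It shows that the exponential cost in the bound of Osband and Van Roy is necessary.

3. We prove a matching lower bound of $\exp(\Omega(\sqrt{H\log d}))$ for the tanh, logistic and softplus links. The same construction rules out polynomial sample complexity for every smooth link that is not a polynomial.

## 2 Related Works

**Model-Based RL with Additive Noise.** The closest work is Osband and Van Roy (2014). They show that generalized linear dynamics have small Eluder dimension, which gives the $\tilde O(\Lambda\sqrt K)$ bound that we improve. Chowdhury and Gopalan (2019), Curi et al. (2020) and Sukhija et al. (2025) treat kernel classes and also handle sub-Gaussian noise through Lipschitz constants. Kakade et al. (2020) and Fan and Ming (2021) instead use the smoothing provided by a regular noise density. Ayoub et al. (2020) and Wang et al. (2025) avoid $\Lambda$ by using the Eluder dimension of classes derived from the whole transition kernel. Our lower bounds show that a simple class of means does not make the kernels easy to learn from.

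**Generalized Linear Models.** Identification of generalized linear dynamical systems is studied by Foster et al. (2020) and Kowshik et al. (2021). Dong et al. (2021) show that a ReLU reward can hide one good action among exponentially many. We also hide one action, but our links have slope bounded away from zero, so the hiding must come from cancellation between neurons. The role of polynomials parallels the approximation theorem of Leshno et al. (1993).

**Techniques.** Our least-squares confidence sets follow Russo and Van Roy (2013), and our determinant argument follows Abbasi-Yadkori et al. (2011). The residual tests are a sequential Scheffé tournament (Devroye and Lugosi, 2001), a device used in model-based RL by Sun et al. (2019). Lemma E.1 draws on two known ideas. Entropy increments of a random walk control the distance between its translates (Benjamini et al., 2015). Short relations among group elements bound their importance in Cayley graph sparsification (Basu et al., 2025; Hsieh et al., 2025).

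## 3 Preliminaries

**Dynamics.** Each episode starts at a fixed $x_1\in\mathbb R^n$ and lasts $H\ge2$ steps. At step $h$, the agent chooses $u_h$ from a finite set $\mathcal U$, receives reward $r_h(x_h,u_h)$, and observes

$$x_{h+1}=f_{W^*}(z_h)+\xi_h,\qquad f_W(z)=g(z)+\sigma(W\phi(z)),\qquad z_h=(h,x_h,u_h).$$

The link $\sigma:[-1,1]\to\mathbb R$ acts coordinatewise. The link, the rewards, the nominal drift $g$ and the features $\phi(z)\in\mathbb R^d$ are known. The matrix $W^*\in\mathbb R^{n\times d}$ and the noise law $\nu$ are unknown. We write $f_*=f_{W^*}$. No upper bound depends on $|\mathcal U|$.

**Assumption 3.1.** For known $R,L\ge1$:

- $\|\phi(z)\|_2\le1$ and $\|g(z)\|_\infty\le R$.
- $W^*$ lies in the set $\mathcal W$ of matrices whose rows have norm at most 1 and for which $f_W$ is $L$-Lipschitz in $x$.
- Each $r_h$ is nonnegative and 1-Lipschitz in $x$, and $\sum_h\sup r_h\le1$.
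- The noise is i.i.d., with $\mathbb E e^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^n$.

**Definition 3.2.** For an integer $k\ge0$, the link is *$(k,R)$-regular* if $|\sigma|\le R$, $|\sigma(t)-\sigma(t')|\ge|t-t'|/R$, and $\sigma^{(i)}$ exists and is $(i+1)!R^{i+1}$-Lipschitz for $0\le i\le k$.

By Cauchy's estimates, an analytic link with $\sigma'>0$ on $[-1,1]$ is $(k,R)$-regular for all $k$ with a single $R$.

**Value Functions.** For a law $\mu$, write $\mu[F]=\int F\,d\mu$ and $(\mu V)(c)=\mu[V(c+\cdot)]$. The optimal value functions of a model $(W,\mu)$ are given by $V_{H+1}=0$ and

$$V_h(x)=\max_u\big\{r_h(x,u)+(\mu V_{h+1})(f_W(h,x,u))\big\}.$$

For $W\in\mathcal W$ and any $\mu$, backward induction shows that they take values in $[0,1]$ and are $\Lambda$-Lipschitz, where $\Lambda=\sum_{i<H}L^i$. Those of the true model are denoted $V_h^*$.

**Regret and Sample Complexity.** Let $\mathrm{Reg}(K)$ be $KV_1^*(x_1)$ minus the expected reward collected in $K$ episodes. Consider the systems with $n\le d$, $L=2$ and $\|g\|_\infty\le1+\sup|\sigma|$, for which $\Lambda\le2^H$. We define $K_\sigma(H,d)$ as the least $K$ for which some algorithm has $\mathrm{Reg}(K)\le K/4$ on all of them.

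Throughout, $C$ denotes absolute constants, and

$$T=KH,\qquad b=\log(4ndR\Lambda T),\qquad \beta=ndb,\qquad \rho=\frac1{\Lambda T},\qquad B=2R\sqrt n.$$

Note that $\|f_W(z)\|\le B$.

## 4 Provable Learning with a Sub-Exponential Horizon Dependence

Least squares determines the mean dynamics only to accuracy about $K^{-1/2}$, while values may be sensitive to errors of size $1/\Lambda$. ORT therefore adds a second check. It asks whether the residuals of a candidate model keep the same distribution, as measured by translates of that candidate's value functions.

Fix a net $\mathcal N\subseteq\mathcal W$ such that every $W\in\mathcal W$ has some $W'\in\mathcal N$ with $\sup_z\|f_W(z)-f_{W'}(z)\|\le\rho$. Since $\sigma$ is $R$-Lipschitz, a volume argument gives such a net with $\log|\mathcal N|\le C\beta$.

Epoch $j=0,1,\dots$ has $2^j$ episodes, and the last epoch is truncated. Fix $j\ge1$, and let $m$ be the number of transitions in epoch $j-1$. For $W\in\mathcal N$, let $\nu_W$ be the empirical law of the residuals $x'-f_W(z)$ of those transitions. Let $V_h^W$ be the optimal value functions of $(W,\nu_W)$, and define the tests

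$$\mathcal T_W=\{\pm V^W_{h+1}(c+\cdot):h\in[H],\ \|c\|\le6BT\}.$$

Index the transitions of the current epoch as $(z_t,x_t')$, where $t\le2m$. Put

$$\xi_t(W)=x_t'-f_W(z_t),\qquad \mathcal L_t(W)=\sum_{i\le t}\|\xi_i(W)\|^2.$$

At step $t$, each rival $W'$ selects the test on which it expects $W$ to fail most. We set $F_1^{W,W'}=0$ and, for $t\ge2$,

$$F_t^{W,W'}\in\arg\max_{F\in\mathcal T_W}\Big\{\nu_W[F]-\frac1{t-1}\sum_{i<t}F\big(\xi_i(W')+f_{W'}(z_t)-f_W(z_t)\big)\Big\}.\tag{1}$$

This choice does not use $x_t'$. The rival's score is

$$Z_t(W,W')=\sum_{i\le t}\Big(\nu_W[F_i^{W,W'}]-F_i^{W,W'}(\xi_i(W))\Big).$$

With $\alpha=H\sqrt{m\beta}$ and a large absolute constant $C_0$, the confidence set is

$$\mathcal C_t=\Big\{W\in\mathcal N:\ \mathcal L_t(W)\le\min_{\mathcal N}\mathcal L_t+C_0\beta,\ \ \max_{W'\in\mathcal N}Z_t(W,W')\le C_0\alpha\Big\}.\tag{2}$$

> **Algorithm 1 (ORT).**
> 1. Play any policy in epoch 0.
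> 2. At the start of each later epoch, compute $\nu_W$ and $V^W$ for all $W\in\mathcal N$, and set $t=0$.
> 3. At the start of each episode, choose $W\in\mathcal C_t$ maximizing $V_1^W(x_1)$. If $\mathcal C_t$ is empty, choose any $W\in\mathcal N$.
> 4. Play the greedy policy of $(W,\nu_W)$ for that episode, and update (2).

**Theorem 4.1.** Suppose Assumption 3.1 holds and $\sigma$ is $(k,R)$-regular. For every $\eta\in(0,1]$, ORT satisfies

$$\mathrm{Reg}(K)\le Cb^3n^{3/2}\Big[(4d)^k\big(H\sqrt{dT}+T\Lambda\eta^{k+1}\big)+\frac{d^2HR^4}{\eta^2}\Big].$$

If $\sigma$ is a polynomial of degree at most $k$, the term $T\Lambda\eta^{k+1}$ can be omitted.

The algorithm uses neither $k$ nor $\eta$, so both can be optimized in the analysis.

**Corollary 4.2.** If $\sigma$ is $(k,R)$-regular for every $k$, then

$$\mathrm{Reg}(K)\le \mathrm{poly}(n,d,H,R)\,b^3\exp\Big(2\sqrt{\log\Lambda\cdot\log(4d)}\Big)\sqrt K.$$

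*Proof.* Take $k=3+\lceil\sqrt{\log\Lambda/\log(4d)}\rceil$ and $\eta=(\Lambda T)^{-1/(k+1)}$. Then $T\Lambda\eta^{k+1}=1$ and $\eta^{-2}\le\Lambda^{2/(k+1)}\sqrt T$. Both $(4d)^{k-4}$ and $\Lambda^{2/(k+1)}$ are at most the displayed exponential. ∎

### 4.1 Proof Sketch

The full proof is in Appendix B.

1. **Optimism.** The net point closest to $W^*$ stays in the confidence set. Regret thus reduces to the errors that the chosen models make in predicting their own next-step values.
2. **Near-invariance.** A model that passes the tests may still have errors in the mean far above $1/\Lambda$. However, translating its noise-averaged value function by differences of its past errors changes that function little.
3. **Localization.** Outside about $\eta^{-2}$ episodes, least squares determines the pre-activations to accuracy $\eta/R$.
4. **Linearization.** On the remaining episodes, the error in the mean is linear in about $nd^k$ features, up to a remainder of order $\eta^{k+1}$.
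5. **Signed sums.** A typical feature vector is extremely close to a short signed sum of earlier ones. Near-invariance under translations passes to such sums. Only the Taylor remainder is multiplied by $\Lambda$ in the final bound.

## 5 Matching Lower Bounds

Every hard system in this section has known noise law $N(0,I-\theta\theta^\top)$ for a known unit vector $\theta$. Wrong actions move the mean only within $\theta^\perp$, where the noise masks them. The right action moves it slightly along $\theta$, and the dynamics amplify that displacement.

### 5.1 Links of finite smoothness

**Theorem 5.1.** Fix an integer $s\ge1$ and let $\sigma(t)=t+\max(t,0)^s$. For all sufficiently large $H$ and all $d\ge2H+1$,

$$\frac{4^{(H-3)/s}}{32H^2}\le K_\sigma(H,d)\le\mathrm{poly}(H,d)\,4^{H/s}.$$

The polynomial depends only on $s$. The lower bound holds with $n=2$.

The proof is in Appendix C.

**Remark 5.2.** For $s=1$ the link has slopes 1 and 2. With $n=2$ and $d=2H+1$, the class $\{f_W\}$ has Eluder dimension and log-covering number polynomial in $H$ and $\log(1/\varepsilon)$ at scale $\varepsilon$ (Osband and Van Roy, 2014). Regret is nevertheless linear for $\tilde\Omega(\Lambda^2)$ episodes. Up to polynomial factors in $H$, this is exactly the range in which the bound $\tilde O(\Lambda\sqrt K)$ is vacuous.

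### 5.2 Smooth links

We measure how far a link is from a polynomial of degree below $k$ by

$$\tau_k=\max_{t\in[-1,1]}\min\Big\{(1-|t|)^2,\ \min_{1\le i\le k}\frac{|\sigma^{(i)}(t)|}{i!}\Big\}.$$

**Proposition 5.3.** If $\sigma\in C^\infty[-1,1]$ is not a polynomial, then $\tau_k>0$ for every $k\ge1$. For the tanh, logistic and softplus links, $\log(1/\tau_k)\le Ck\log(2k)$.

**Theorem 5.4.** Let $k\ge1$ and $q\ge2$ be integers, and let $\sigma$ be $(k,R)$-regular with $\tau_k>0$. If

$$d\ge qk+1\qquad\text{and}\qquad H\ge2+(k+1)\log_2\frac{(2kqR)^{9k}}{\tau_k},$$

then $K_\sigma(H,d)>q^k/4$.

Together with Theorem 4.1, this gives the following characterization.

**Corollary 5.5.**

(i) For the tanh, logistic and softplus links there is a constant $c>0$ such that, for all large $H$ and $H\le d\le e^{cH}$,

$$K_\sigma(H,d)=\exp\big(\Theta(\sqrt{H\log d})\big).$$

(ii) Let $\sigma\in C^\infty[-1,1]$ satisfy $\sigma'>0$. Then $K_\sigma(H,d)$ is bounded by a polynomial in $(H,d)$ if and only if $\sigma$ is a polynomial.

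The proofs are in Appendices A and D.

## 6 Conclusion and Limitations

**Conclusion.** The Eluder dimension of the mean dynamics does not determine the horizon dependence of model-based RL. Leaky ReLU and tanh dynamics have the same Eluder dimension bounds up to constants. The former need $\exp(\Theta(H))$ episodes, and the latter need $\exp(\Theta(\sqrt{H\log d}))$.

**Limitations.** ORT enumerates a net and plans exactly, so our results are statistical. We have not optimized the polynomial factors. Corollary 5.5(i) does not identify the constant in the exponent and does not cover $d<H$. The upper bound needs a noise law that does not depend on the state or action. The lower bounds use a direction that receives no noise.

## A Proof of Proposition 5.3

If $\sigma$ is not a polynomial, then $\sigma^{(k)}$ has no zero on some open subinterval of $(-1,1)$. By Rolle's theorem, each lower derivative has finitely many zeros there. Any other point of that interval shows that $\tau_k>0$.

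For tanh, we have $\tanh^{(i)}=P_i(\tanh)$, where $P_0(y)=y$ and $P_{i+1}=(1-y^2)P_i'$. Thus $P_i$ has integer coefficients, degree $i+1$ and leading coefficient $\pm i!$.

Choose a prime $p$ with $k+1<p\le2k+2$, and let $t_0=\operatorname{artanh}(1/p)<0.35$. For $i\le k$, the integer $p^{i+1}P_i(1/p)$ is congruent to $\pm i!$ modulo $p$, so it is nonzero. Hence

$$\frac{|\tanh^{(i)}(t_0)|}{i!}\ge\frac1{k!\,p^{k+1}},$$

which proves the claim for tanh.

The logistic function is $(1+\tanh(t/2))/2$. At $2t_0<0.7$, its $i$-th derivative is $2^{-i-1}\tanh^{(i)}(t_0)$ for $i\ge1$. The derivative of softplus is the logistic function, which is at least $1/2$ at $2t_0$. The claim follows for both links. ∎

## B Proof of Theorem 4.1

Fix an epoch $j\ge1$. Let $W^\circ\in\mathcal N$ satisfy $\sup_z\|f_{W^\circ}(z)-f_*(z)\|\le\rho$. Define

$$D_W=f_W-f_*,\qquad S_t(W)=\sum_{i\le t}\|D_W(z_i)\|^2,$$

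$$G_W(z)=\max_{F\in\mathcal T_W}\big\{\nu_W[F]-\nu[F(\cdot-D_W(z))]\big\}\in[0,1].$$

Let $\xi_t$ be the true noise at step $t$ of the epoch, so that $\xi_t(W)=\xi_t-D_W(z_t)$. We repeatedly use $\Lambda\rho=1/T\le\sqrt{\beta/m}$.

**Lemma B.1.** With probability at least $1-4/T$, the following hold for all $t$ in the epoch.

1. $W^\circ\in\mathcal C_t$, and $V_1^{W^\circ}(x_1)\ge V_1^*(x_1)-CH\sqrt{\beta/m}$.
2. Every $W\in\mathcal C_t$ satisfies $S_t(W)\le C\beta$ and $\sum_{i\le t}G_W(z_i)\le C\alpha$.

*Proof.* Each of the following four statements holds with probability at least $1-1/T$, simultaneously for all $h$, $t$ and $W,W'\in\mathcal N$.

(a) $|\mathcal L_t(W)-\mathcal L_t(W^*)-S_t(W)|\le S_t(W)/2+C\beta$.

(b) If $\bar\nu$ is the empirical law of the true noise in the previous epoch, then $|(\bar\nu V_h^*)(c)-(\nu V_h^*)(c)|\le C\sqrt{\beta/m}$ for all $\|c\|\le6BT$.

(c) $\big|\frac1t\sum_{i\le t}V_h^W(c+\xi_i)-(\nu V_h^W)(c)\big|\le C\sqrt{\beta/t}$ for all $\|c\|\le8BT$.

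(d) $Z_t(W,W')$ is within $C\sqrt{m\beta}$ of $\sum_{i\le t}\big(\nu_W[F_i^{W,W'}]-\nu[F_i^{W,W'}(\cdot-D_W(z_i))]\big)$.

For (a), the left side equals $2|\sum_{i\le t}\langle D_W(z_i),\xi_i\rangle|$. Apply Ville's inequality and a union bound to the supermartingales

$$\exp\Big(\pm\tfrac12\sum_{i\le t}\langle D_W(z_i),\xi_i\rangle-\tfrac18S_t(W)\Big).$$

For (b) and (c), apply Hoeffding's inequality on a $\rho$-net of the ball, which has log-cardinality at most $Cnb$, and extend by Lipschitz continuity. In (c) we first condition on the earlier epochs, which fixes every $V^W$. Statement (d) is Azuma's inequality with a union bound, because $F_i^{W,W'}$ is chosen before $\xi_i$ is drawn.

*Part 1.* Since $S_t(W^\circ)\le T\rho^2\le1$, statement (a) shows that $W^\circ$ meets the least-squares condition in (2).

The residuals of $W^\circ$ are within $\rho$ of the true noise. Thus (b) also holds with $\nu_{W^\circ}$ in place of $\bar\nu$. Comparing the two Bellman recursions gives

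$$\|V_h^{W^\circ}-V_h^*\|_\infty\le\|V_{h+1}^{W^\circ}-V_{h+1}^*\|_\infty+C\sqrt{\beta/m}.$$

Therefore $\|V_h^{W^\circ}-V_h^*\|_\infty\le CH\sqrt{\beta/m}$ for all $h$.

Replace $V^{W^\circ}$ by $V^*$ in the definition of $G_{W^\circ}$ and use (b) again. This gives $G_{W^\circ}(z)\le CH\sqrt{\beta/m}$ for all $z$. By (d) and $t\le2m$, we obtain $Z_t(W^\circ,W')\le C\alpha$. None of these constants depends on $C_0$, so $W^\circ\in\mathcal C_t$ when $C_0$ is large enough.

*Part 2.* If $W\in\mathcal C_t$, then $\mathcal L_t(W)\le\mathcal L_t(W^\circ)+C_0\beta$, and (a) gives $S_t(W)\le C\beta$.

Now consider the rival $W^\circ$ at a step $i\ge2$. For $l<i$, the point $\xi_l(W^\circ)+f_{W^\circ}(z_i)-f_W(z_i)$ is within $2\rho$ of $\xi_l-D_W(z_i)$. Also $\|D_W\|\le2B$. By (c), the objective in (1) is therefore within $C\sqrt{\beta/i}$ of $\nu_W[F]-\nu[F(\cdot-D_W(z_i))]$, uniformly over $F\in\mathcal T_W$.

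Hence the $i$-th summand in (d) is at least $G_W(z_i)-C\sqrt{\beta/i}$. This also holds for $i=1$, since $G_W\le1$. Summing over $i$ gives

$$\sum_{i\le t}G_W(z_i)\le Z_t(W,W^\circ)+C\sqrt{m\beta}\le C\alpha.\qquad∎$$

*Proof of Theorem 4.1.*

**Step 1: regret decomposition.** Suppose step $t$ is stage $h$ of an episode played with model $W$. Define

$$E_t=(\nu_WV_{h+1}^W)(f_W(z_t))-(\nu V_{h+1}^W)(f_*(z_t))\in[-1,1].$$

The policy is greedy, so the Bellman recursion telescopes. Given the past, $V_1^W(x_1)$ minus the expected reward of the episode equals the expected sum of $E_t$ over the episode. The regret of the epoch is thus the expectation of

$$\sum_{\text{episodes}}\big(V_1^*(x_1)-V_1^W(x_1)\big)+\sum_tE_t.\tag{3}$$

This quantity is at most $2T$, so the failure event of Lemma B.1 contributes at most 8. From now on we argue pathwise on its success event. The epoch has at most $2m/H$ episodes, so part 1 of the lemma bounds the first sum by $C\alpha$.

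**Step 2: localization.** At the start of an episode, let $\Sigma=I+\sum_i\phi(z_i)\phi(z_i)^\top$, summed over the earlier steps of the epoch. Lemma B.1 and the lower slope bound on $\sigma$ show that every row $a$ of $W-W^*$ satisfies

$$\|a\|_\Sigma^2\le C_1R^2\beta\tag{4}$$

for an absolute constant $C_1\ge1$.

Call the episode *settled* if all its features satisfy $\|\phi\|^2_{\Sigma^{-1}}\le\eta^2/(C_1R^4\beta)$. An unsettled episode multiplies $\det\Sigma$ by at least $1+\eta^2/(C_1R^4\beta)$. Since $\det\Sigma\le(1+T)^d$, there are at most $CR^4\beta db/\eta^2$ unsettled episodes. Their contribution to $\sum_t|E_t|$ is at most

$$Cnd^2HR^4b^2/\eta^2.\tag{5}$$

Keep only the steps of settled episodes, and renumber them $1,2,\dots$. Fix such a step $t\ge2$, played with model $W$. The matrices $\Sigma$ increase over the epoch, so (4) and Cauchy–Schwarz give

$$\|(W-W^*)\phi(z_i)\|_\infty\le\eta/R\qquad\text{for all }i\le t.\tag{6}$$

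Write $G_i=G_W(z_i)$. Lemma B.1 covers the steps before the current episode, and the current episode adds at most $H\le\alpha$. Hence

$$\sum_{i<t}G_i\le C\alpha.\tag{7}$$

**Step 3: linearization.** Let $w_l$ and $w_l^*$ be the rows of $W$ and $W^*$. Define

$$v(z)=\Big(1,\ \Big(\frac{\sigma^{(e)}(\langle w_l^*,\phi(z)\rangle)}{e!\,R^e}\,\phi(z)^{\otimes e}\Big)_{l\in[n],\,e\in[k]}\Big),\qquad v_i=v(z_i).$$

These vectors do not depend on $W$. They have dimension $p\le n(k+1)d^k$ and squared norm at most $1+nk$.

Let $A$ be the linear map whose $l$-th output pairs block $(l,e)$ with $R^e(w_l-w_l^*)^{\otimes e}$ and sums over $e$. Then $\|A\|_F\le\sqrt{nk}\,(2R)^k$. Taylor's theorem and (6) give

$$\|D_W(z_i)-Av_i\|\le\omega:=\sqrt n\,\eta^{k+1}\qquad\text{for all }i\le t.\tag{8}$$

If $\sigma$ is a polynomial of degree at most $k$, we may take $\omega=0$.

**Step 4: near-invariance.** Let $V=V_{h+1}^W$, where $h$ is the stage of step $t$. By (8) and the definition of $G_i$,

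$$|(\nu_WV)(c)-(\nu V)(c-Av_i)|\le G_i+\Lambda\omega\qquad(i<t,\ \|c\|\le6BT).\tag{9}$$

Let $i_0<t$ minimize $G_i$. Define

$$\Phi(c)=(\nu V)(c-Av_{i_0}),\qquad A'v=v^{(0)}Av_{i_0}-Av,$$

where $v^{(0)}$ is the first coordinate of $v$. The map $A'$ is linear, and $\|A'\|_F\le3n(4R)^k$. Applying (9) to $i$ and to $i_0$ gives

$$|\Phi(c+A'v_i)-\Phi(c)|\le2G_i+2\Lambda\omega\qquad(i<t,\ \|c\|\le6BT).\tag{10}$$

Let $c_0=f_W(z_t)$, so that $E_t=(\nu_WV)(c_0)-(\nu V)(c_0-D_W(z_t))$. By (8) and (9),

$$|E_t|\le G_{i_0}+2\Lambda\omega+|\Phi(c_0+A'v_t)-\Phi(c_0)|.\tag{11}$$

**Step 5: summation.** Apply Lemma E.1 to the sequence $(v_i)$ with $\lambda=(3n(4R)^k\Lambda T)^{-1}$. The resulting weights do not depend on $W$, and

$$\sum_t\ell_t\le Cn(k+1)^2d^kb^2\le Cn(4d)^kb^2.$$

We have $\|c_0\|\le B$, and $\|A'v_i\|\le4B+2\omega\le5B$ for $i\le t$. Thus (10) covers the ball required by the lemma. Moreover, (7) gives $G_{i_0}\le C\alpha/(t-1)$. From (7), (10) and (11), we conclude that

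$$|E_t|\le\frac{C\alpha}{t-1}+2\Lambda\omega+C\ell_t(\alpha+m\Lambda\omega)+\frac4T.$$

The first settled step contributes at most 1. Summing over the settled steps gives

$$\sum_{t\text{ settled}}|E_t|\le Cn(4d)^kb^2(\alpha+m\Lambda\omega).\tag{12}$$

There are at most $Cb$ epochs. Over them, $\sum m\le T$ and $\sum\alpha\le CH\sqrt{ndbT}$. Epoch 0 costs at most 1. Substituting (5) and (12) into (3) and summing over the epochs proves the theorem. ∎

## C Proof of Theorem 5.1

**Upper bound.** The link is $(s-1,R)$-regular for some $R$ depending only on $s$. Apply Theorem 4.1 with $k=s-1$ and $\eta=(2^HK)^{-1/(s+2)}$. Since $\Lambda\le2^H$,

$$\frac{\mathrm{Reg}(K)}K\le\mathrm{poly}(H,d)\log^3(2K)\Big(K^{-1/2}+\big(4^{H/s}/K\big)^{s/(s+2)}\Big).$$

This is at most $1/4$ for some $K\le\mathrm{poly}(H,d)\,4^{H/s}$.

**Lower bound.** Let $n=2$, $\mathcal U=\{\pm1\}^{2H}$ and $\varepsilon=2^{-(H-3)/s}$. Let $\phi(u)=(u,1)/\sqrt{2H+1}$, padded with zeros to dimension $d$.

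The Hamming distance $\Delta(w,u)=H-\langle w,u\rangle/2$ is affine in $u$. So for each $w\in\mathcal U$ there is a matrix $W_w$ with

$$W_w\phi(u)=\big(\varepsilon-\varepsilon\Delta(w,u),\ -\varepsilon\Delta(w,u)\big).$$

Its rows have norm at most $\varepsilon(2H+1)^{3/2}$, which is at most 1 for large $H$.

Take $\mu_0=(\varepsilon,0)$ and $\theta=(1,-1)/\sqrt2$, and put $\mu_w(u)=\sigma(W_w\phi(u))-\mu_0$.

- If $u\ne w$, both pre-activations are nonpositive. Then $\mu_w(u)=-\varepsilon\Delta(w,u)(1,1)$, which is orthogonal to $\theta$ and has norm at most $a=\sqrt8H\varepsilon$.
- If $u=w$, then $\mu_w(w)=(\varepsilon^s,0)$, so $\langle\theta,\mu_w(w)\rangle=\varepsilon^s/\sqrt2\ge2^{2-H}$.

Lemma E.2 now gives

$$K_\sigma(H,d)>\frac14\min\Big\{4^H,\frac1{8H^2\varepsilon^2}\Big\}=\frac{4^{(H-3)/s}}{32H^2}.\qquad∎$$

## D Proof of Theorem 5.4 and Corollary 5.5

*Proof of Theorem 5.4.* Let $t_0$ attain the maximum defining $\tau_k$. Put

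$$\delta=1-|t_0|,\qquad c_i=\sigma^{(i)}(t_0)/i!,\qquad\varepsilon=\tau_k(2kqR)^{-9k}.$$

**Actions and weights.** Let $n=k$ and $\mathcal U=[q]^k$. Let $\chi(u)\in\{0,1\}^{qk}$ concatenate the one-hot encodings of the coordinates of $u$. Then $j(w,u)=\langle\chi(w),\chi(u)\rangle$ counts agreements, and it equals $k$ only when $u=w$. Define

$$\phi(u)=\Big(\frac{\delta}{2\sqrt k}\chi(u),\ 1-\frac\delta2\Big),\qquad (W_w)_l=\Big(\frac{2l\varepsilon\sqrt k}{\delta}\chi(w),\ \frac{t_0}{1-\delta/2}\Big)\quad(l\in[k]),$$

padded with zeros to dimension $d$. We have $\|\phi(u)\|\le1$. Since $\varepsilon\le\delta^2/(4k^2)$, each row has norm at most $2k^2\varepsilon/\delta+1-\delta/2\le1$. The $l$-th pre-activation is $t_0+l\,j(w,u)\,\varepsilon$.

Let $\mu_0=\sigma(t_0)\mathbf 1$, and define $M\in\mathbb R^{k\times k}$ by

$$M_{lj}=\sigma(t_0+lj\varepsilon)-\sigma(t_0).$$

The vector $\mu_w(u)=\sigma(W_w\phi(u))-\mu_0$ is zero when $j(w,u)=0$, and is column $j(w,u)$ of $M$ otherwise. Its norm is at most $Rk^{5/2}\varepsilon\le q^{-k}$.

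**The least singular value of $M$.** Let $X_{li}=l^i$ for $l,i\in[k]$. By Taylor's theorem,

$$M=X\operatorname{diag}(c_i\varepsilon^i)X^\top+Y,\qquad\|Y\|_{\rm op}\le k(Rk^2\varepsilon)^{k+1}.$$

For $y\in\mathbb R^k$, the vector $Xy$ lists the values at $1,\dots,k$ of the polynomial $\sum_iy_it^i$, which vanishes at 0. Each Lagrange basis polynomial for the nodes $0,\dots,k$ has coefficients of $\ell_1$-norm at most $(k+1)!$. Hence

$$\|y\|\le\sqrt k\,(k+1)!\,\|Xy\|\le(2k)^{2k}\|Xy\|.$$

Using $|c_i|\ge\tau_k$ and the choice of $\varepsilon$, we obtain

$$s_{\min}(M)\ge(2k)^{-4k}\tau_k\varepsilon^k-k(Rk^2\varepsilon)^{k+1}\ge\tfrac12(2k)^{-4k}\tau_k\varepsilon^k\ge\varepsilon^{k+1}.$$

**The noiseless direction.** Choose a unit vector $\theta$ orthogonal to the first $k-1$ columns of $M$. It does not depend on $w$. Only the last coordinate of $M^\top\theta$ can be nonzero, and $\|M^\top\theta\|\ge\varepsilon^{k+1}$. After changing the sign of $\theta$ if needed,

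$$\langle\theta,\mu_w(w)\rangle\ge\varepsilon^{k+1}\ge2^{2-H},$$

where the last step is the hypothesis on $H$. For $u\ne w$ we have $\langle\theta,\mu_w(u)\rangle=0$. Lemma E.2 with $a=q^{-k}$ gives $K_\sigma(H,d)>q^k/4$. ∎

*Proof of Corollary 5.5.* (i) The three links are analytic with positive slope. Since $\log\Lambda\le H$, Corollary 4.2 gives

$$K_\sigma(H,d)\le\mathrm{poly}(H,d)\exp\big(4\sqrt{H\log(4d)}\big).$$

For $H\le d\le e^{cH}$, the polynomial factor is itself $\exp(O(\sqrt{H\log d}))$.

For the lower bound, take $q=\lfloor\sqrt d\rfloor$ and $k=\lfloor c_1\sqrt{H/\log d}\rfloor$ for a small constant $c_1>0$. Setting $c=c_1^2$ ensures $k\ge1$, and $d\ge H$ ensures $qk+1\le d$. By Proposition 5.3, Theorem 5.4 requires a horizon of $O(k^2\log d)$, which is at most $H$ when $c_1$ is small. Thus $K_\sigma(H,d)>q^k/4=\exp(\Omega(\sqrt{H\log d}))$.

(ii) If $\sigma$ is a polynomial, apply Theorem 4.1 with $k=\deg\sigma$ and $\eta=1$.

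Otherwise, fix any $k\ge1$. The link is $(k,R)$-regular for some $R$, and $\tau_k>0$. As $q\to\infty$, Theorem 5.4 applies with $d=qk+1$ and $H=O_{k,\sigma}(\log q)$, and gives $K_\sigma(H,d)>q^k/4$. Since $k$ is arbitrary, no polynomial bound holds. ∎

## E Technical Lemmas

**Lemma E.1 (Signed sums).** Let $v_1,\dots,v_N\in\mathbb R^p$ with $N\le T$ and $\|v_i\|\le\bar v$, and let $\lambda>0$. Put $\Gamma=p\log(1+T\bar v^2/\lambda^2)$ and $J=\lceil\log_2(2T)\rceil$. There are weights $\ell_t\in(0,1]$ with

$$\sum_{t\le N}\ell_t\le1+8\Gamma J$$

and the following property. Fix any $t\le N$, any linear map $A:\mathbb R^p\to\mathbb R^n$, any $c_0\in\mathbb R^n$, and any $\Lambda$-Lipschitz $\Phi:\mathbb R^n\to[0,1]$. Suppose that

$$|\Phi(c+Av_i)-\Phi(c)|\le a_i\quad\text{for all }i<t\text{ and all }\|c\|\le\|c_0\|+\sum_{l\le t}\|Av_l\|.$$

Then

$$|\Phi(c_0+Av_t)-\Phi(c_0)|\le\ell_t\Big(1+4\sum_{i<t}a_i\Big)+4\Lambda\lambda\|A\|_F.$$

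*Proof.* For $\kappa\in\{2^{-1},\dots,2^{-J}\}$, consider the random walk

$$Y_t=\lambda\zeta+\sum_{i\le t}\epsilon_iv_i.$$

Here $\zeta\sim N(0,I_p)$, and the $\epsilon_i$ are independent of each other and of $\zeta$. Each $\epsilon_i$ equals $+1$ or $-1$ with probability $\kappa/2$ each, and is 0 otherwise. Call $t$ *$\kappa$-good* if the laws of $Y_{t-1}$ and $Y_{t-1}+v_t$ are within total variation distance $1/2$.

**Few indices are bad.** Let $P_e$ be the law of $Y_{t-1}+ev_t$, and let $\bar P$ be the law of $Y_t$. Write $\mathsf h$ for differential entropy. Pinsker's inequality and the triangle inequality give

$$\mathsf h(Y_t)-\mathsf h(Y_{t-1})=I(\epsilon_t;Y_t)\ge\frac\kappa2\big(\mathrm{KL}(P_0\|\bar P)+\mathrm{KL}(P_1\|\bar P)\big)\ge\frac\kappa2\mathrm{TV}(P_0,P_1)^2.$$

Gaussians maximize entropy for a given covariance, so $\mathsf h(Y_N)-\mathsf h(Y_0)\le\Gamma/2$. Hence at most $4\Gamma/\kappa$ indices fail to be $\kappa$-good.

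Let $\ell_t$ be the least $\kappa$ for which $t$ is $\kappa$-good, and let $\ell_t=1$ if there is none. If $\ell_t>2^{-J}$, then $t$ is not $(\ell_t/2)$-good. Therefore

$$\sum_t\ell_t\le T2^{-J}+\sum_\kappa2\kappa\cdot\frac{4\Gamma}\kappa\le1+8\Gamma J.$$

**Good indices inherit near-invariance.** The claim is trivial if $\ell_t=1$. Otherwise, take $Y=Y_{t-1}$ with $\kappa=\ell_t$, and put $c_1=c_0+Av_t$. For every $y$,

$$|\Phi(c_1)-\Phi(c_0)|\le|\Phi(c_0+Ay)-\Phi(c_0)|+|\Phi(c_0+Ay)-\Phi(c_1)|.$$

Integrate against the minimum of the densities of $Y$ and $Y+v_t$, which has mass at least $1/2$. This gives

$$\tfrac12|\Phi(c_1)-\Phi(c_0)|\le\sum_{e\in\{0,1\}}\mathbb E|\Phi(c_e+AY)-\Phi(c_e)|.$$

To bound either expectation, start at $c_e$ and add the vectors $\epsilon_iAv_i$ one at a time. All points visited lie in the stated ball, so step $i$ changes $\Phi$ by at most $|\epsilon_i|a_i$. Finally add $\lambda A\zeta$, which changes $\Phi$ by at most $\Lambda\lambda\|A\zeta\|$. Each expectation is thus at most $\ell_t\sum_{i<t}a_i+\Lambda\lambda\|A\|_F$, and the claim follows. ∎

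**Lemma E.2 (A hidden action).** Let $n\le d$. Suppose we are given features $\phi(u)\in\mathbb R^d$ of norm at most 1 for $u\in\mathcal U$, and matrices $W_w$ with rows of norm at most 1 for $w\in\mathcal U$. Let $\theta\in\mathbb R^n$ be a unit vector, and let $\|\mu_0\|_\infty\le1+\sup|\sigma|$. Suppose that $\mu_w(u)=\sigma(W_w\phi(u))-\mu_0$ satisfies

$$\langle\theta,\mu_w(w)\rangle\ge2^{2-H},\qquad\text{and for }u\ne w,\quad\langle\theta,\mu_w(u)\rangle=0,\quad\|\mu_w(u)\|\le a.$$

Then $K_\sigma(H,d)>\frac14\min\{|\mathcal U|,a^{-2}\}$.

*Proof.* Let the noise law be $N(0,I-\theta\theta^\top)$, and let $\operatorname{clip}$ denote projection onto $[0,1]$. At stage 1, use the features $\phi(u)$ and the drift $g=-\mu_0$. At stages $h\ge2$, use $\phi=0$ and

$$g(h,x,u)=\operatorname{clip}(2\langle\theta,x\rangle)\,\theta-\sigma(0)\mathbf 1.$$

The only reward is $r_H(x,u)=\operatorname{clip}(\langle\theta,x\rangle)$.

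For each choice $W^*=W_w$, this system belongs to the family defining $K_\sigma(H,d)$. The coordinate along $\theta$ receives no noise and is doubled $H-2$ times, with clipping. An episode therefore pays 1 if its first action is $w$, and 0 otherwise.

Fix an algorithm and $K\le\frac14\min\{|\mathcal U|,a^{-2}\}$. Let $P_w$ be the law of the interaction under $W_w$. Let $P_w'$ be the law when $\mu_w(w)$ is replaced by 0, and let $P_0$ be the law when every first-stage mean is 0. Let $\mathcal E_w$ be the event that some episode starts with action $w$.

The laws $P_w$ and $P_w'$ agree until $w$ is first played at stage 1, so $P_w(\mathcal E_w)=P_w'(\mathcal E_w)$. Under $P_w'$, all first-stage means lie in $\theta^\perp$ and have norm at most $a$. The chain rule gives $\mathrm{KL}(P_0\|P_w')\le Ka^2/2$. Also $\sum_wP_0(\mathcal E_w)\le K$. By Pinsker's inequality,

$$\frac1{|\mathcal U|}\sum_wP_w(\mathcal E_w)\le\frac K{|\mathcal U|}+\frac{a\sqrt K}2\le\frac12.$$

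For some $w$, the algorithm therefore collects no reward with probability at least $1/2$. On that system, $\mathrm{Reg}(K)\ge K/2$. ∎
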